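# A DIRECT PROOF OF VOLLE'S FORMULA FOR THE SUBDIFFERENTIAL OF AN UPPER ENVELOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the upper envelope of convex functions $f_1,\dots,f_n:X\to\mathbb R\cup\{+\infty\}$ on a Hausdorff locally convex space, where $f_1,\dots,f_{n-1}$ are finite and continuous at a common point of $\operatorname{dom}f_n$. Volle proved that, at every $x\in\operatorname{dom}f$,

$$(*)\qquad \partial f(x)=\operatorname{co}\bigcup_{k:\,f_k(x)=f(x)}\partial f_k(x)+\sum_{i=1}^n N(\operatorname{dom}f_i,x).$$

We obtain $(*)$ from two substitutions in one inequality, which the algebraic Hahn–Banach theorem supplies. No sum rule or intersection rule is used. The same argument gives $(*)$ when continuity is replaced by the assumptions that $f$ is lower semicontinuous and that the epigraph of its conjugate is weak\* complete and contains no line. The theorem of Choquet that Volle used in this second case becomes a corollary.

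*Mathematics Subject Classification.* 49J52, 46A22.

*Key words:* Subdifferential, upper envelope, Hahn–Banach theorem.

## 1. Introduction

The rule for the subdifferential of a finite maximum is usually deduced from other rules of convex calculus. This note proves it directly. Let $X$ be a real topological vector space with topological dual $X^*$. For a convex function $h:X\to\mathbb R\cup\{+\infty\}$ and a point $x$ of $\operatorname{dom}h=\{h<+\infty\}$, we write

$$\partial h(x)=\{y\in X^*:\ \langle u-x,y\rangle\le h(u)-h(x)\ \text{ for all }u\in\operatorname{dom}h\}.$$

For a convex set $C$ and $x\in C$, we write

$$N(C,x)=\{y\in X^*:\ \langle u-x,y\rangle\le0\ \text{ for all }u\in C\}.$$

The bracket $\langle u,y\rangle=y(u)$ is also used for linear forms not known to be continuous. The convex hull is denoted by co, and a sum of sets is empty when one of its terms is.

Let $f_1,\dots,f_n:X\to\mathbb R\cup\{+\infty\}$ be convex and let $f=\max_i f_i$. If all the $f_i$ are finite and continuous at $x$, the normal cones in $(*)$ vanish and the formula is classical. Extending a result of Rockafellar [9, Theorem 4], Volle [13, Section 2] established $(*)$ throughout $\operatorname{dom}f$, in locally convex spaces, under the condition

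$$f_1,\dots,f_{n-1}\ \text{ are finite and continuous at some }x_0\in\operatorname{dom}f_n.\tag{1}$$

For later formulas, including those for infinite families, see [2].

Volle's proof applies the Moreau–Rockafellar rule for the normal cone of an intersection to the epigraphs of the $f_i$, and then uses a lemma classifying the normals to an epigraph. Variants of $(*)$ are proved by the same route in [4, Theorem 8.2], [5, Theorem 6.3] and, recently, [12, Theorem 2.9]. Most of the work lies in the intersection rule, which is itself the case of $(*)$ for indicator functions. Its usual proof passes from the Hahn–Banach theorem to a separation theorem, separates two auxiliary sets, excludes a vertical hyperplane, and ends with an induction on $n$. Another route first finds weights that replace the maximum by a convex combination of the $f_i$, and then applies the sum rule (see [14, Section 2.8]).

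We need none of these intermediate results. The only theorem quoted in Sections 1 and 2 is the most basic form of the Hahn–Banach theorem:

**(HB)** *A real-valued sublinear function on a real vector space has a linear minorant.*

We shift the argument and the value of each function separately, and take a linear minorant of the resulting sublinear function. Its coefficients give the subgradients, the normals and the weights together, and the weights come out already normalized.

The ingredients have a history. Applying (HB) to an auxiliary infimum is the method of Pták [6] and Simons ([10, Section 1], [11]). Shifting the data is the perturbation method of Rockafellar [8]. Condition (2) below is an algebraic general position condition of the kind used by Kusraev and Kutateladze [3]; see also [14, Section 2.8]. Our contribution is the short derivation of both of Volle's theorems from the single function (4).

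**LEMMA.** *Let $g_1,\dots,g_n:X\to\mathbb R\cup\{+\infty\}$ be convex functions on a real vector space, such that $g=\max_i g_i$ satisfies $g\ge0=g(0)$. Suppose that*

$$\text{for all }v_1,\dots,v_n\in X\text{ there are }u\in X,\ r>0\text{ with }\ \frac{u+v_i}{r}\in\operatorname{dom}g_i\quad(1\le i\le n).\tag{2}$$

*Then there are linear forms $y_1,\dots,y_n$ with sum $0$ and numbers $\lambda_1,\dots,\lambda_n\ge0$ with sum $1$ such that*

$$\langle w,y_i\rangle\le\lambda_i\,g_i(w)\qquad(w\in\operatorname{dom}g_i,\ 1\le i\le n).\tag{3}$$

PROOF. For $(v,t)\in X^n\times\mathbb R^n$ put

$$p(v,t)=\inf_{u\in X,\ r>0}\ \max_{1\le i\le n}\Big\{r\,g_i\Big(\frac{u+v_i}{r}\Big)+t_i\Big\}.\tag{4}$$

Then $p<+\infty$ by (2), and $p(0,0)=0$ because $g\ge0=g(0)$. The maximum in (4) is positively homogeneous in $(u,r,v,t)$. It is also subadditive, since convexity gives

$$(r+r')\,g_i\Big(\frac{w+w'}{r+r'}\Big)\le r\,g_i\Big(\frac wr\Big)+r'g_i\Big(\frac{w'}{r'}\Big).$$

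Both properties pass to the infimum $p$. In particular $0\le p(v,t)+p(-v,-t)$, so $p$ is real-valued. Apply (HB) to $p$, and bound $p$ from above by taking $r=1$. We get linear forms $y_i$ and real numbers $\lambda_i$ such that

$$\sum_{i=1}^n\big(\langle v_i,y_i\rangle+\lambda_it_i\big)\le\max_{1\le i\le n}\{g_i(u+v_i)+t_i\}\qquad\text{for all }u,v,t.\tag{5}$$

First take $v_1=\dots=v_n=w$ and $u=-w$. As $g_i(0)\le0$, this gives

$$\Big\langle w,\sum_i y_i\Big\rangle+\sum_i\lambda_it_i\le\max_i t_i\qquad\text{for all }w,t.$$

Here $t=0$ yields $\sum_i y_i=0$, and $t=\pm(1,\dots,1)$ yields $\sum_i\lambda_i=1$. Taking for $-t$ the $i$-th unit vector yields $\lambda_i\ge0$.

Next fix $i$ and $w\in\operatorname{dom}g_i$. Take $u=0$, $(v_i,t_i)=(w,-g_i(w))$, and $(v_j,t_j)=(0,0)$ for $j\ne i$. The right side of (5) is then $0$, and (5) becomes (3). ∎

## 2. The general formula

**THEOREM** (Volle). *Let $f_1,\dots,f_n:X\to\mathbb R\cup\{+\infty\}$ be convex functions on a real topological vector space, satisfying* (1), *and let $f=\max_i f_i$. Then $(*)$ holds at every $x\in\operatorname{dom}f$.*

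PROOF. Let $u\in\operatorname{dom}f$. If $f_k(x)=f(x)$ and $y\in\partial f_k(x)$, then

$$\langle u-x,y\rangle\le f_k(u)-f_k(x)\le f(u)-f(x).$$

The inequality between the outer terms persists under convex combinations of such $y$. It also persists on adding elements of the cones $N(\operatorname{dom}f_i,x)$, which are nonpositive at $u-x$. This proves the inclusion $\supset$, without using (1).

Conversely, let $y\in\partial f(x)$ and set

$$g_i(w)=f_i(x+w)-f(x)-\langle w,y\rangle,\tag{6}$$

so that $g=\max_i g_i\ge0=g(0)$. Let $a=x_0-x$. Condition (2) holds with $u=ra-v_n$ and $r$ large. Indeed, $(u+v_i)/r=a+(v_i-v_n)/r$, and $a$ lies in $\operatorname{dom}g_n$ and in the interior of $\operatorname{dom}g_i$ for $i<n$.

Take $y_i,\lambda_i$ from the Lemma. For $i<n$, (1) and (3) show that the linear form $y_i$ is bounded above near $a$, so it is continuous. Hence $y_n=-\sum_{i<n}y_i$ is continuous too.

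The forms $z_i=y_i+\lambda_iy\in X^*$ have sum $y$, and (3) reads

$$\langle u-x,z_i\rangle\le\lambda_i\big(f_i(u)-f(x)\big)\qquad(u\in\operatorname{dom}f_i).\tag{7}$$

If $\lambda_i=0$, this says that $z_i\in N(\operatorname{dom}f_i,x)$. If $\lambda_i>0$, the choice $u=x$ forces $f_i(x)=f(x)$, and then (7) says that $z_i/\lambda_i\in\partial f_i(x)$. Since every normal cone contains $0$,

$$y=\sum_{\lambda_i>0}\lambda_i\,\frac{z_i}{\lambda_i}+\sum_{\lambda_i=0}z_i$$

belongs to the right side of $(*)$. ∎

REMARK. As in [13], the $f_i$ need not be lower semicontinuous, and the sets $\partial f_i(x)$ may be empty. The space need not be locally convex or Hausdorff. Assumption (1) served only to verify (2) and the continuity of the $y_i$.

## 3. Application

Volle's second theorem [13, Theorem bis] replaces (1) by a condition on the epigraph $E(f^*)\subset X^*\times\mathbb R$ of the conjugate

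$$f^*(z)=\sup_{u\in X}\{\langle u,z\rangle-f(u)\}.$$

He proves it by a separate argument, based on a theorem of Choquet [1, Corollary 6] and on asymptotic functions. The Lemma covers this case as well, and only $f$, rather than each $f_i$, has to be lower semicontinuous.

In this section we also use the Fenchel–Moreau theorem: a proper lower semicontinuous convex function on a Hausdorff locally convex space equals its biconjugate (see [14, Section 2.3]). We apply it together with the classical device of viewing a weak\* complete set as a closed subset of the algebraic dual.

**THEOREM bis.** *Let $f_1,\dots,f_n:X\to\mathbb R\cup\{+\infty\}$ be convex functions on a Hausdorff locally convex space. Suppose that $f=\max_i f_i$ is lower semicontinuous, and that $E(f^*)$ is weak\* complete and contains no line. Then $(*)$ holds at every $x\in\operatorname{dom}f$.*

PROOF. Let $y\in\partial f(x)$ and define $g_i$ by (6). By the Remark, it suffices to verify (2) and the continuity of the forms $y_i$ given by the Lemma.

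Give the algebraic dual $X'$ the topology $\sigma(X',X)$, for which its dual is $X$. Extend $f^*$ to a function $h$ on $X'$ by the value $+\infty$ outside $X^*$. The epigraph of $h$ is $E(f^*)$, which is complete and therefore closed in $X'\times\mathbb R$. So $h$ is convex and lower semicontinuous, and it is proper because $f(x)$ and $f^*(y)$ are finite. The Fenchel–Moreau theorem gives first $h^*=f^{**}=f$, and then

$$h(z)=\sup_{u\in X}\{\langle u,z\rangle-f(u)\}\qquad\text{for all }z\in X'.\tag{8}$$

Let $D=\operatorname{dom}g=\operatorname{dom}f-x$. If $z\in X'$ vanishes on $D$, then (8) gives $h(y+sz)=h(y)+s\langle x,z\rangle$ for all real $s$. As $E(f^*)$ contains no line, $z=0$. Thus $D$ spans $X$. Since $D$ is convex and contains $0$, the sets $rD$ increase with $r>0$, their union $P$ is a convex cone, and $X=P-P$. Given $v_1,\dots,v_n$, write $v_i=a_i-b_i$ with $a_i,b_i\in P$, and put $u=\sum_jb_j$. All the points $u+v_i$ lie in $P$, hence in $rD$ for large $r$. This proves (2).

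Finally, (3) and $g\ge0$ give, for $w\in D$,

$$\langle w,y_i\rangle\le\lambda_i\,g(w)\le g(w)=f(x+w)-f(x)-\langle w,y\rangle.$$

By (8), $h(y+y_i)<+\infty$. Hence $y+y_i\in X^*$, and $y_i$ is continuous. ∎

Choquet's formula now follows by passing to support functions, as is done in [13, Section 3] under a continuity assumption. For a nonempty closed convex set $C$ in a Hausdorff locally convex space $U$, let $\sigma_C(v)=\sup_{c\in C}\langle c,v\rangle$ on $(U^*,\sigma(U^*,U))$, and let $\operatorname{as}C=\{d\in U: C+d\subset C\}$ be the asymptotic cone. Since $C=\{c:\langle c,\cdot\rangle\le\sigma_C\}$, the conjugate of $\sigma_C$ is $0$ on $C$ and $+\infty$ elsewhere, and

$$\partial\sigma_C(0)=C,\qquad N(\operatorname{dom}\sigma_C,0)=\operatorname{as}C.\tag{9}$$

**COROLLARY** (Choquet). *Let $C_1,\dots,C_n$ be nonempty closed convex subsets of a Hausdorff locally convex space $U$, all lying in one weakly complete convex set that contains no line. Then*

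$$\overline{\operatorname{co}}\bigcup_{i=1}^nC_i=\operatorname{co}\bigcup_{i=1}^nC_i+\sum_{i=1}^n\operatorname{as}C_i.$$

PROOF. The left side $C$ is a weakly closed subset of the given complete set, so it is weakly complete and contains no line. Take $f_i=\sigma_{C_i}$. Then $f=\sigma_C$ is lower semicontinuous and $E(f^*)=C\times[0,+\infty)$, so Theorem bis applies. All the $f_i$ vanish at $x=0$, and there (9) turns $(*)$ into the stated equality. ∎
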